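\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\Large\bfseries Generic approximate controllability of the anisotropic\\ Allen--Cahn equation by a spatially uniform control\\[3pt] in the limit of thin interfaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
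\end{center}

\begin{abstract}
We consider the anisotropic Allen--Cahn equation with the quartic double-well potential, interface width $\varepsilon$, natural boundary conditions and a source that depends on time only. The domain is any bounded Lipschitz domain of dimension at least two. The anisotropy is even, 2-homogeneous, strongly convex and of class $C^1$, so the isotropic case is included. For each final time we find an open and dense set of initial states with values in $[-1,1]$ from which this single scalar control reaches every target of oscillation at most two, and thus every shape, with an error that vanishes as $\varepsilon\to0$. No other target can be approximated, and the statement fails in one dimension. If the linear coefficient of the reaction is a second uniform control, approximate controllability from an open dense set holds at fixed interface width. No bound is imposed on the controls, and their cost is not estimated.
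\end{abstract}

\noindent\textbf{Key words.} Allen--Cahn equation, anisotropy, approximate controllability, scalar control, crystal shape, capacity

\noindent\textbf{AMS subject classification.} 35K59, 93B05, 93C20, 49J20

\section{The control problem}

The shape of a growing crystal is usually influenced through one global quantity, such as the temperature of the bath or the heat flux far from the crystal \cite{LLL,Simone}. Blank and Meisinger \cite{BM} model the steering of a crystal by adding a source to the $L^2$-gradient flow of the energy
\[
\mathcal E(y)=\int_\Omega A(\nabla y)+\varepsilon^{-2}\psi(y)\,dx .
\]
The values $y=\pm1$ mark the two phases, $A$ describes the anisotropy and $\varepsilon>0$ is the interface width. Their source may be chosen freely at each point of space and time. We ask which shapes can still be reached when it depends on time alone.

Writing $\Delta_Ay=\nabla\cdot A'(\nabla y)$, the state equation is
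\begin{equation}\label{state}
\begin{aligned}
\partial_ty-\Delta_Ay+\varepsilon^{-2}\psi'(y)&=u(t)&&\text{in }(0,T)\times\Omega,\\
A'(\nabla y)\cdot\nu&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)&=y_0&&\text{in }\Omega,
\end{aligned}
\end{equation}
with $u\in L^\infty(0,T)$ and
\[
y_0\in X:=\{f\in L^2(\Omega):|f|\le1\text{ a.e.}\}.
\]
All equations are understood weakly and carry this boundary condition.

\begin{assumptions}\label{ass}
Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Let $\psi(y)=\frac14(y^2-1)^2$. Let $A\in C^1(\R^d)$ satisfy $A(sp)=s^2A(p)$ for all $s\in\R$ and, with some $C_A>0$,
\[
(A'(p)-A'(q))\cdot(p-q)\ge C_A|p-q|^2\qquad\forall p,q\in\R^d .
\]
\end{assumptions}

These assumptions are in force throughout. For $y_0\in X\cap H^1(\Omega)$, existence and uniqueness for \eqref{state} are proved in \cite{BM}. The Lipschitz dependence on $y_0$ in $L^2(\Omega)$ shown there extends the solution to all of $X$. Comparison with spatially constant solutions shows that it is bounded.

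The control carries no spatial information. It preserves every symmetry shared by the equation and the initial state, and in one dimension it cannot create a new local extremum. Nevertheless, we show in Theorem~\ref{main} that for each $T>0$ there is an open dense set $\cU_T\subset X$ with the following property. For $y_0\in\cU_T$ and $y_\Omega\in L^2(\Omega)$,
\[
\lim_{\varepsilon\to0}\ \inf_{u\in L^\infty(0,T)}\|y(T)-y_\Omega\|_{L^2}=0
\quad\Longleftrightarrow\quad
\osc y_\Omega:=\sup y_\Omega-\inf y_\Omega\le2 .
\]
In particular every shape $2\cdot\one_E-1$ with measurable $E\subset\Omega$ can be approximated. The initial state does not depend on the target or on the accuracy. For example, a suitable smooth state with $d+3$ small inclusions will do, and so will all states near it. Theorem~\ref{two} gives a version for fixed $\varepsilon$ with two uniform controls. The controls we construct are very large, and intermediate states leave $[-1,1]$. The results therefore concern the reachable set of \eqref{state} and do not provide a practical protocol.

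To our knowledge no such result is available even for the Laplacian. Existence of optimal distributed controls, their time discretization and optimality conditions are the subject of \cite{BM,BM2}. The method of Agrachev and Sarychev \cite{AS} gives approximate controllability by finitely many scalar controls. The closest result of this kind is due to Nersesyan \cite{Ne}, who treats polynomial reaction--diffusion equations on the torus; see \cite{ZZ} for bilinear controls. His theorem covers all initial states, but it needs nonconstant Fourier modes, whose products span a dense space. Products of constants give nothing new. Bistable equations have also been controlled from the boundary \cite{PTZ}, from the boundary and through the diffusivity \cite{RZ}, and towards travelling waves by a time-dependent threshold \cite{TZZ}. Space-dependent multiplicative controls in one dimension are studied in \cite{CFK}.

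Three known ideas enter our proof. Alternating diffusion with a change of the values of the state goes back to Merriman, Bence and Osher \cite{MBO}. Recovering distances from the logarithm of the heat flow is due to Varadhan \cite{Va}. That diffusion does not notice obstacles of small capacity is classical, see \cite{RT}.

The paper is organized as follows. In Section~\ref{sec:ops} we reduce the problem to two operations, the anisotropic heat flow and composition with nondecreasing functions. In Section~\ref{sec:markers} we show that for $d\ge2$ these operations can keep a thin peak or pit at a fixed point without affecting the rest of the state. Such markers serve as a memory. In Section~\ref{sec:printer} we let markers push each other, and we find a configuration of $d+3$ of them that travels through $\Omega$ and leaves markers at prescribed points. Section~\ref{sec:main} contains the controllability theorems and discusses their limits.

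\section{Operations generated by uniform controls}\label{sec:ops}

Let $P_t$ be the solution operator of $\partial_tv=\Delta_Av$. The map $A'$ is odd and 1-homogeneous, and $A'(p)\cdot p=2A(p)\ge C_A|p|^2$. We use the comparison principle, also on subdomains, and the following facts.
\begin{itemize}
\item[(P1)] $P_t$ preserves order and integrals, and it is a contraction in $L^2$ and in $L^\infty$. Moreover $P_t(\alpha f+\beta)=\alpha P_tf+\beta$ for $\alpha,\beta\in\R$, and $P_tf\to f$ in $L^2$ as $t\to0$.
\item[(P2)] Solutions of $\partial_tv-\Delta_Av=b$ with $|v|\le K$ and $|b|\le K(1+|\nabla v|^2)$ satisfy a common H\"older bound on $[\tau,T]\times\Ob$ for each $\tau>0$. For a fixed Lipschitz initial datum one may take $\tau=0$. Hence $P_tf\to f$ uniformly as $t\to0$ if $f\in C(\Ob)$.
\item[(P3)] If $(f_n)$ is bounded in $L^\infty$ and $f_n\rightharpoonup f$ in $L^2$, then $P_tf_n\to P_tf$ uniformly for each $t>0$.
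\end{itemize}
Fact (P2) is the De Giorgi--Nash estimate \cite[Ch.~V, Thm.~1.1]{LSU}. Near $\partial\Omega$ it is applied after flattening the boundary by a Lipschitz shear and reflecting evenly. For (P3), a subsequence of $P_tf_n$ converges locally uniformly in $(0,\infty)\times\Ob$ to some $v$ with $v(t+s)=P_sv(t)$. The sequence is bounded in $L^2(0,1;H^1)\cap H^1(0,1;(H^1)')$. So $v\in C([0,1];L^2)$ and $v(0)=f$, which gives $v(t)=P_tf$.

We store functions in the state at the small amplitude $\varepsilon^3$. Given $y_0\in X$, let $\cR$ be the set of all $(t,w)\in(0,\infty)\times C(\Ob)$ for which there are times $t_\varepsilon\to t$ and bounded controls whose states satisfy $\varepsilon^{-3}y_\varepsilon(t_\varepsilon)\to w$ uniformly as $\varepsilon\to0$. By a diagonal argument, $\cR$ is closed.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] $(t,P_ty_0)\in\cR$ for all $t>0$.
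\item[(ii)] Let $(t,w)\in\cR$. Then $(t+s,P_sw)\in\cR$ for $s>0$, and $(t,\phi(w))\in\cR$ for
\[
\phi(z)=\alpha z+\beta\ \ (\alpha>0),\qquad
\phi(z)=\frac z{1+\sigma z}\ \ (\text{if }1+\sigma w>0\text{ on }\Ob),\qquad
\phi(z)=\frac z{\sqrt{1+z^2}} .
\]
\item[(iii)] Let $(t,w)\in\cR$, $t<T$, $v=P_{T-t}w$ and $\beta\in\R$. Then there are controls with $y_\varepsilon(T)\to\beta+v/\sqrt{1+v^2}$ uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
We may allow the control to add a constant to $y$ instantaneously. Indeed, with $U(t)=\int_0^tu$ the function $\tilde y=y-U$ solves $\partial_t\tilde y-\Delta_A\tilde y=-\varepsilon^{-2}\psi'(\tilde y+U)$. For fixed $\varepsilon$, comparison shows that $\tilde y$ changes uniformly little if $U$ is altered, within fixed bounds, on a set of small measure. So finitely many jumps of $U$ can be smoothed with an arbitrarily small error.

The controls consist of phases in which $u=\varepsilon^{-2}\psi'(c)$ for a constant $c$. Write $y=c+\mu(t)w$, where $\dot\mu=-\varepsilon^{-2}(3c^2-1)\mu$. By homogeneity,
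\begin{equation}\label{gauge}
\partial_tw-\Delta_Aw=-k_2w^2-k_3w^3,\qquad k_2=3c\mu/\varepsilon^2,\quad k_3=\mu^2/\varepsilon^2 .
\end{equation}
Between phases we change $c$ by adding a constant to $y$, which leaves $w$ and $\mu$ unchanged.

Measure time from the beginning of a phase and let $I=\int(|k_2|+k_3)\,dt$. If $I\to0$ as $\varepsilon\to0$, then $w(t)-P_tw(0)\to0$ uniformly. Suppose instead that the duration tends to zero, that $I$ and $w$ stay bounded, and that $w(0)$ converges in $C(\Ob)$. Let $z_x$ solve $\dot z=-k_2z^2-k_3z^3$ with $z_x(0)=w(0,x)$. Comparison gives
\[
|w(t,x)-z_x(t)|\le C\,\big(P_t|w(0,\cdot)-w(0,x)|\big)(x).
\]
By (P2) and compactness, the right side tends to zero uniformly in $x$. In the limit the phase therefore acts by the flow map of the ordinary differential equation. In each case below, $w$ is bounded by comparison with that equation. We use four phases.
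\begin{itemize}
\item[(a)] With $c=0$, $\mu$ grows from $\mu_0$ to $\mu_1\le1$ in time $\varepsilon^2\log(\mu_1/\mu_0)$. The flow map is $z\mapsto z/\sqrt{1+(\mu_1^2-\mu_0^2)z^2}$.
\item[(b)] With $c=1/\varepsilon$, $\mu$ decreases from $\mu_1\le1$ to $\mu_0$ in time $O(\varepsilon^4\log(\mu_1/\mu_0))$. Here $I\le(3c+1)/(3c^2-1)\to0$.
\item[(c)] With $c=1/\sqrt3$ and $\mu=\varepsilon^3$, $\mu$ is constant and $|k_2|+k_3=O(\varepsilon)$. This phase yields the heat flow.
\item[(d)] With $c=\operatorname{sign}(\sigma)/\sqrt3$, $\mu=\varepsilon$ and duration $\varepsilon|\sigma|/\sqrt3$, the flow map tends to $z\mapsto z/(1+\sigma z)$.
\end{itemize}
At the end of each sequence of phases we reset $c$ to zero.

For (i), start with $\mu=1$, lower it to $\varepsilon^3$ by (b), and use (c). In (ii) the heat flow is (c). The affine map is obtained by moving $\mu$ from $\varepsilon^3$ to $\alpha\varepsilon^3$ and adding $\varepsilon^3\beta$. For the second map, raise $\mu$ to $\varepsilon$, use (d), and return to $\varepsilon^3$. For the third, raise $\mu$ to $1$ and return. For (iii), use (c) until the time $T-3\varepsilon^2|\log\varepsilon|$, raise $\mu$ to $1$, and add $\beta$.
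\end{proof}

The maps in (ii) have nonpositive Schwarzian derivative, so they do not generate all monotone maps. On a logarithmic scale they do, and this will be enough. We call a continuous nondecreasing function $\phi:\R\to\R$ a \emph{relabeling}.

\begin{definition}
A set $\cS\subset[0,\infty)\times L^\infty(\Omega)$ is a \emph{stable family} if
\begin{itemize}
\item[(S1)] $(t,f)\in\cS$ implies $(t,\phi(f))\in\cS$ for each relabeling $\phi$;
\item[(S2)] $(t,f)\in\cS$ implies $(t+s,P_sf)\in\cS$ for each $s>0$;
\item[(S3)] $(t_n,f_n)\in\cS$, $t_n\to t$ and $f_n\to f\in L^\infty(\Omega)$ in measure imply $(t,f)\in\cS$.
\end{itemize}
The smallest stable family containing $(0,y_0)$ is denoted by $\cS[y_0]$.
\end{definition}

If a set satisfies (S1) and (S2), its closure in the sense of (S3) is stable, since approximating sequences can be truncated. By (S3), property (S1) extends to nondecreasing $\phi$ with finitely many jumps. Changing the sign of all functions in a stable family gives a stable family. So each statement below has a mirror image, which we use without separate proof.

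\begin{theorem}\label{reduction}
Let $y_0\in X$ and $t>0$. If $\{t\}\times L^\infty(\Omega)\subset\cS[y_0]$, then $\{t\}\times C(\Ob)\subset\cR$.
\end{theorem}

\begin{proof}
Let $\cL$ be the set of all pairs $(t,f)$ for which there are $\omega_n\to\infty$ and $f_n\to f$ in $C(\Ob)$ with $(t,e^{\omega_nf_n})\in\cR$. For fixed time it is closed under uniform limits. We show that the closure of $\cL$ contains $\cS[y_0]$, and then return to $\cR$.

\emph{Step 1: relabelings.} The map $z\mapsto-1/z$ preserves $\cR$ on functions of one strict sign. For positive functions it is the composition of $z-1$, $z/(1+z)$ and $z-1$, and the negative case is symmetric. Combining it with $z/\sqrt{1+z^2}$ and translations, we obtain on positive functions the maps
\[
\chi(z)=\sqrt{1+z^2}-1\qquad\text{and}\qquad z\mapsto1/\chi(1/z).
\]
Since $\frac13\min(z,z^2)\le\chi(z)\le\min(z,z^2)$, the set $\cL$ is preserved by $f\mapsto\min(f,2f)$ and by $f\mapsto\max(f,2f)$. It is also preserved by increasing affine maps. Compositions give all piecewise affine maps whose slopes are integer powers of $2$. These approximate every relabeling locally uniformly. Thus $\cL$ satisfies (S1).

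\emph{Step 2: the initial state.} As $2\delta^{-2}\chi(\delta z)\to z^2$ for $\delta\to0$, squaring preserves $\cR$ on positive functions. Squaring $P_ty_0+2$ repeatedly shows $(t,\log(P_ty_0+2))\in\cL$. Hence $(t,P_ty_0)\in\cL$ for all $t>0$.

\emph{Step 3: the heat flow.} We claim that $(t,e^{\omega f})\in\cR$ implies $(t+s,e^{\omega P_sf})\in\cR$. Apply $P_{s/2n}$ and $z\mapsto-1/z$ alternately, $2n$ times each. This gives $(t+s,e^{\omega v_n(s)})\in\cR$, where
\[
\partial_tv_n-\Delta_Av_n=2\omega\,\sigma_n(t)A(\nabla v_n),\qquad v_n(0)=f,
\]
and $\sigma_n=\pm1$ alternates on intervals of length $s/2n$. The maps $f\mapsto v_n(t)$ are contractions in $L^\infty$ and fix constants. So $|v_n|\le\|f\|_\infty$, and to prove $v_n(s)\to P_sf$ we may assume that $f$ is Lipschitz.

Testing with $\sinh(2\omega v_n)$ bounds $\nabla v_n$ in $L^2((0,s)\times\Omega)$. By (P2), a subsequence of $(v_n)$ converges uniformly. Testing the difference of two equations with $v_n-v_k$ gives
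\[
\|\nabla(v_n-v_k)\|_{L^2}^2\le C\|v_n-v_k\|_\infty .
\]
Hence $A(\nabla v_n)$ converges in $L^1$. Since $\sigma_n\to0$ weakly-$*$, the limit of $v_n$ is the heat flow of $f$. This proves the claim, and with it (S2) for $\cL$.

\emph{Step 4: conclusion.} By Steps 1--3 the closure of $\cL$ contains $\cS[y_0]$. Let $t$ be as in the theorem and let $E\subset\Omega$ be measurable. There are $t_n\to t$, $\omega_n\to\infty$ and $f_n\to2\cdot\one_E-1$ in measure with $(t_n,e^{\omega_nf_n})\in\cR$. The map $z/(1+z)$ turns $e^{\omega_nf_n}$ into a bounded sequence that converges to $\one_E$ in measure. By (P3), $(t+s,P_s\one_E)\in\cR$ for $s>0$. Every continuous $g$ with values in $[0,1]$ is a weak limit of indicator functions, so $(t+s,P_sg)\in\cR$. Let $s\to0$ and apply affine maps.
\end{proof}

\section{Point markers and their persistence under the heat flow}\label{sec:markers}

In this section $\cS$ is a stable family. When the time $t$ does not change we write $f\in\cS$ for $(t,f)\in\cS$. By (S3), using the heat flow for a time $h\to0$ does not change $t$. Sets are identified if they differ by a null set.

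The function $\gamma=\sqrt{2A}$ is a norm. From now on $\|x\|$ denotes its dual norm on $\R^d$, and balls $B(a,r)$ and distances refer to $\|\cdot\|$. Both norms are strictly convex and of class $C^1$ away from the origin, and $A'(\nabla\|x\|)=x/\|x\|$. Consequently $\Delta_A$ acts on functions of $\|x-a\|$ as the Laplacian acts on radial functions; see also \cite{AIS}.

Comparison with radial solutions of the ordinary heat equation in a ball gives two estimates. First, if $B(x,R)\subset\Omega$, $f\le\alpha$ in $B(x,R)$ and $f\le\alpha+\Lambda$ in $\Omega$, then
\begin{equation}\label{upper}
P_\tau f(x)\le\alpha+\Lambda\,\Pi(R,h)\quad\text{for }0<\tau\le h,\qquad \Pi(R,h)=e^{-(R^2+o(1))/4h}\quad(h\to0).
\end{equation}
Here $\Pi(R,h)$ is the value at the centre and at time $h$ of the caloric function with initial value $0$ and boundary value $1$. Second, if $B(z,R)\subset\Omega$, $0<\delta<R$ and $0<\|x-z\|<R$, then
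\begin{equation}\label{lower}
P_h\one_{B(z,\delta)}(x)\ge e^{-\|x-z\|^2/4h}\qquad\text{for all small }h .
\end{equation}

We also need a local bound for the mass. Let $0\le\zeta\le1$ be Lipschitz, and let $w$ follow the heat flow on $[0,s]$ except for finitely many jumps in time. Suppose that on $\{\zeta>0\}$ we have $0\le w\le2$ and all jumps are nonpositive. Then
\begin{equation}\label{mass}
\int_\Omega\zeta^2w(s)\le\int_\Omega\zeta^2w(0)+C(\kappa+\kappa^2),\qquad\kappa=\sqrt s\,\|\nabla\zeta\|_{L^2},
\end{equation}
where $C$ depends only on $A$ and $\Omega$. Indeed, testing with $\zeta^2w$ gives $\|\zeta\nabla w\|_{L^2((0,s)\times\Omega)}\le C(1+\kappa)$, and testing with $\zeta^2$ then gives \eqref{mass}.

The first lemma enlarges a superlevel set in zero time.

\begin{lemma}\label{inflate}
Let $g\in\cS$ and $c\in\R$. Suppose that $O=\{g>c\}$ is open and nonempty, and put $D=\dist(\cdot,O)$. Let $r>0$ be such that $O$ or $\Omega\setminus O$ has distance greater than $3r$ from $\partial\Omega$. Then for each nonincreasing $W:[0,r)\to[0,\infty)$ the function
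\[
\tilde g=\max(g,c)+W(D)\ \text{ on }\{D<r\},\qquad\tilde g=g\ \text{ elsewhere,}
\]
belongs to $\cS$.
\end{lemma}

\begin{proof}
By an affine relabeling we may assume $g\ge0$ and $c=1$. By (S3) we may assume that $W$ is continuous on $[0,r]$ with $W(r)=0$. Put $\Lambda=e^{r^2/4h}$. The function $w^0$ that equals $\Lambda g$ on $O$ and $g$ elsewhere is a nondecreasing function of $g$, so it belongs to $\cS$. We determine the behaviour of $w_h=P_hw^0$ as $h\to0$.

By (P1), $w_h/\Lambda\to g\one_O$ in $L^2$. Next let $x\notin O$ and $D(x)<r$. Apply \eqref{upper} in $B(x,D(x))$ if $D(x)>0$. Apply \eqref{lower} with $R=2r$ and points $z\in O$ whose distance from $x$ is close to $D(x)$. These balls lie in $\Omega$ by hypothesis, and we obtain
\[
4h\log w_h(x)\to r^2-D(x)^2 .
\]
Finally let $r<r'<3r/2$. For small $h$ and $\tau\le h$, \eqref{upper} gives $P_\tau w^0\le2$ on $\{D=r'\}$. By comparison this also holds on $\{D>r'\}$. If $\zeta$ vanishes on $\{D\le r'\}$, then \eqref{mass} yields $\limsup\int\zeta^2w_h\le\int\zeta^2g$. On the other hand $w_h\ge P_h\min(g,1)\to\min(g,1)$. Hence $w_h\to g$ in measure on $\{D>r\}$.

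Now use the relabeling
\[
\phi_h(z)=\min(z,1)+W\Big(\sqrt{\big(r^2-4h\log\max(z,1)\big)_+}\Big)+(z/\Lambda-1)_+ .
\]
Since $\{D=r\}$ is a null set, the three limits show $\phi_h(w_h)\to\tilde g$ in measure.
\end{proof}

For $a\in\Omega$ and $0<3r<\dist(a,\partial\Omega)$, let $f[a,r,W]$ be the function that equals $W(\|x-a\|)$ on $B(a,r)$ and $f$ elsewhere. Often $W$ will be a constant.

\begin{definition}
The set $\cS^a$ consists of all $(t,f)$ such that $(t,f[a,r,W])\in\cS$ for all such $r$ and all nonincreasing $W\ge\sup f$. The set $\cS_a$ is defined in the same way with nondecreasing $W\le\inf f$.
\end{definition}

Thus $\cS^a$ contains the functions that are available together with a \emph{peak} at $a$, and $\cS_a$ those that are available together with a \emph{pit}. Both constructions preserve inclusions, and letting $r\to0$ shows that both sets lie in $\cS$. We say that nonempty sets $O_n$ \emph{shrink to} $a$ if $\sup_{x\in O_n}\|x-a\|\to0$.

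\begin{lemma}\label{criterion}
Let $(t_n,g_n)\in\cS$, $t_n\to t$ and $g_n\to f\in L^\infty(\Omega)$ in measure. Suppose that $f\le c$ and that the sets $\{g_n>c\}$ are open and shrink to $a\in\Omega$. Then $(t,f)\in\cS^a$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{inflate} to $g_n$ and let $n\to\infty$. This gives $(t,f[a,r,c+W])\in\cS$ for each nonincreasing $W\ge0$. Then use the relabeling $\min(z,\sup f)+(z-c)_+$.
\end{proof}

The next theorem is the central point of the argument. It says that everything that can be done without a marker can also be done while the marker is kept in place. Its proof needs $d\ge2$.

\begin{theorem}\label{freeze}
The sets $\cS^a$ and $\cS_a$ are stable families. Moreover $(\cS^a)^a=\cS^a$, $(\cS_a)_a=\cS_a$, and $(\cS^a)_b=(\cS_b)^a$ for $a\ne b$.
\end{theorem}

\begin{proof}
Let $f\in\cS^a$, $c=\sup f$, and let $\phi$ be a relabeling. Applying $\phi(\min(z,c))+(z-c)_+$ to $f[a,r,c+1]$ and using Lemma~\ref{criterion} as $r\to0$ proves (S1). For (S3), truncate so that $f_n\le c=\sup f$, and apply the same lemma to $f_n[a,1/n,c+1]$.

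To prove (S2), let $(t,f)\in\cS^a$ and $s>0$. We may assume $0\le f\le1$. Fix $\rho>0$ with $\overline B(a,4\rho)\subset\Omega$, and let $h=s/n$ with $n$ large. The constants in Steps 1 and 2 may depend on $\rho$ and $s$, but not on $h$.

\emph{Step 1: a profile that can be restored.} Let $V(r)=(1-r^2/\rho^2)_+^4$. Let $V_h$ be the radial profile at time $h$ of the solution of the ordinary heat equation in $\R^d$ with datum $V(|x|)$. The function $-\partial_1V(|x|)$ is a positive multiple of $x_1b^3$, where $b=(1-|x|^2/\rho^2)_+$. For $x_1>0$,
\[
\Delta(x_1b^3)=\rho^{-2}x_1b\,\big(24-(6d+36)b\big)\ge-L\,x_1b^3,\qquad L=\frac{(6d+36)^2}{96\rho^2}.
\]
Comparison in this half-space gives $-V_h'\ge e^{-Lh}(-V')$. Hence there is a relabeling $\phi_h$ with values in $[0,1]$ such that
\[
\phi_h(V_h)=V,\qquad\operatorname{Lip}\phi_h\le e^{Lh},\qquad\phi_h=0\ \text{ on }(-\infty,V_h(\rho)].
\]
Also $V_h(\rho)\ge h^2/C$, because $V\ge h^2/C$ at depth between $\sqrt h$ and $2\sqrt h$ inside its support. From now on we read $V$ and $V_h$ as functions of $\|x-a\|$. By \eqref{upper}, both $P_\tau V$ and $V_\tau$ lie in $[0,\Pi(\rho,h)]$ on $\partial B(a,2\rho)$ for $\tau\le h$. Comparison inside and outside this sphere yields
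\[
\|P_hV-V_h\|_\infty\le\Pi(\rho,h).
\]

\emph{Step 2: iteration.} Put $M=h^{-4}$ and
\[
w_0=f[a,\rho,1+MV],\qquad w_{k+1}=\min(P_hw_k,1)+M\phi_h(P_hw_k/M).
\]
Then $(t+kh,w_k)\in\cS$. The errors $e_k=\|w_k/M-V\|_\infty$ satisfy
\[
e_0\le1/M,\qquad e_{k+1}\le e^{Lh}\big(e_k+\Pi(\rho,h)\big)+1/M .
\]
Hence $e_k\le Ch^3$ for $k\le n$. Outside $B(a,2\rho)$ it follows that $P_hw_k/M\le Ch^3<V_h(\rho)$ if $h$ is small. There we have $w_{k+1}=\min(P_hw_k,1)$. In particular the open set $\{w_n>1\}$ lies in $B(a,2\rho)$, and it contains $a$. By \eqref{upper} and comparison,
\[
P_\tau w_k\le1+M\,\Pi(\rho,h)\le2\qquad\text{outside }B(a,3\rho),\quad\tau\le h .
\]

\emph{Step 3: the peak has no influence in the limit.} By induction $w_n\ge P_sf$. As $d\ge2$, points have zero capacity. So there are Lipschitz functions $0\le\zeta_\rho\le1$ that vanish on $B(a,3\rho)$ and tend to $1$ in $H^1(\Omega)$ as $\rho\to0$. For each $\rho$ choose $n$ so large that Step 2 holds. Then \eqref{mass} applies to the whole iteration. Together with $\int P_sf=\int f$ it gives
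\[
0\le\int_\Omega\zeta_\rho^2(w_n-P_sf)\le\int_\Omega(1-\zeta_\rho^2)+C(\kappa+\kappa^2)\longrightarrow0\qquad(\rho\to0).
\]
Thus $w_n\to P_sf$ in measure, and $\{w_n>1\}$ shrinks to $a$. Lemma~\ref{criterion} gives $(t+s,P_sf)\in\cS^a$.

It remains to prove the identities. Let $f\in\cS^a$ and $c>\|f\|_\infty$. By definition, $f[a,r,c][a,r',c+1]\in\cS$ for $r'<r$. Lemma~\ref{criterion}, applied first as $r'\to0$ and then as $r\to0$, shows $f\in(\cS^a)^a$. If $f\in(\cS^a)_b$, then $f[b,r',-c][a,r,c]\in\cS$, and for small radii the two balls are disjoint. Letting first $r'\to0$ and then $r\to0$ gives $f\in(\cS_b)^a$. The other statements are mirror images.
\end{proof}

The last lemma of this section turns extended wells into pits. It requires deeper wells to be narrower.

\begin{lemma}\label{collapse}
Let $g\in\cS$ be integer-valued, let $N=\{g\ge0\}$ be open, and put $D=\dist(\cdot,N)$. Suppose that for some $\eta\ge0$ the set $\{D>\eta\}$ is the disjoint union of open sets $O_1,\dots,O_m$ such that
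\begin{itemize}
\item[(i)] $g=k-m-1$ on $O_k$;
\item[(ii)] $D$ has exactly one maximum point $q_k$ in $O_k$, and $D(q_1)<\dots<D(q_m)$;
\item[(iii)] $\Omega\setminus N$ has distance greater than $3D(q_m)$ from $\partial\Omega$.
\end{itemize}
Then $g_+\in(\cdots(\cS_{q_1})_{q_2}\cdots)_{q_m}$.
\end{lemma}

\begin{proof}
Let $\eta<r<r_1:=D(q_1)$. Apply Lemma~\ref{inflate} with $c=-\frac12$ and $W=0$. Then apply a relabeling that fixes the integers and maps $-\frac12$ to $0$. This gives
\[
g_r:=g_++\sum_k(k-m-1)\one_{O_k\cap\{D>r\}}\in\cS .
\]
As $r\uparrow r_1$, the set $\{g_r<1-m\}=O_1\cap\{D>r\}$ shrinks to $q_1$. By Lemma~\ref{criterion}, $g_{r_1}\in\cS_{q_1}$. If $m=1$ we are done. Otherwise $g_{r_1}$ satisfies the hypotheses in the stable family $\cS_{q_1}$, with $m-1$ wells, $\eta=0$ and distance function $(D-r_1)_+$. The claim follows by induction.
\end{proof}

\section{Motion of markers and construction of seeds}\label{sec:printer}

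A \emph{configuration} $(\mathbf p\mid\mathbf q)$ consists of a finite list $\mathbf p$ of peaks and a finite list $\mathbf q$ of pits in $\Omega$, where no point occurs in both lists. A stable family $\cS$ \emph{holds} it at time $t$ if $(t,0)\in(\cS^{\mathbf p})_{\mathbf q}$. Here the entries of each list are applied from left to right. We write $\mathsf C\to\mathsf C'$ if every stable family that holds $\mathsf C$ also holds $\mathsf C'$ at the same time. This relation is transitive, and Theorem~\ref{freeze} gives two rules.
\begin{itemize}
\item[(R1)] Any entry may be deleted, or doubled in its place.
\item[(R2)] A relation $\mathsf C\to\mathsf C'$ remains true if the same entries are put in front of the lists on both sides, provided the results are configurations.
\end{itemize}
For (R2), observe that $\cS$ holds $(\mathbf p_0,\mathbf p\mid\mathbf q_0,\mathbf q)$ exactly when the stable family $(\cS^{\mathbf p_0})_{\mathbf q_0}$ holds $(\mathbf p\mid\mathbf q)$.

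Markers of opposite sign can push each other along the line that joins them.

\begin{lemma}\label{push}
Let $\alpha>1$, let $p,q_1,\dots,q_m$ be distinct, and suppose that all points named below lie in a ball $B(o,\varrho)$ with $B(o,10\varrho)\subset\Omega$.
\begin{itemize}
\item[(a)] Let $p'=q_1+\alpha(p-q_1)$ and $R=\|p'-q_1\|$. If $\|q_k-q_l\|>2R$ for all $k\ne l$, then $(p\mid q_1,\dots,q_m)\to(p'\mid q_1,\dots,q_m)$.
\item[(b)] Let $q_1'=p+\alpha(q_1-p)$ and $R=\|q_1'-p\|$. If $\|q_k-p\|>R$ for all $k\ge2$, then $(p\mid q_1,q_2,\dots,q_m)\to(p\mid q_1',q_2,\dots,q_m)$.
\end{itemize}
\end{lemma}

\begin{proof}
All radii will be smaller than $2\varrho$, so the conditions on the distance to $\partial\Omega$ are met. Let $\cS$ hold $(p\mid q_1,\dots,q_m)$. Choose radii $R_2<\dots<R_m$, slightly larger than $R$ in case (a) and small in case (b). Then the closed balls $\overline B(q_k,R_k)$ are disjoint from each other, and from $\overline B(q_1,R)$ in case (a) or $\overline B(p,R)$ in case (b). Using the definition of a pit successively for $q_m,\dots,q_2$, we obtain
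\[
F:=\sum_{k=2}^m(k-m-1)\one_{B(q_k,R_k)}\in(\cS^p)_{q_1}=(\cS_{q_1})^p .
\]

(a) Let $\sigma=\|p'-p\|$, so that $B(p,\sigma)\subset B(q_1,R)$. For $R'<R$ we have
\[
F[p,\sigma,1][q_1,R',-m]\in\cS .
\]
This function is positive on the crescent $B(p,\sigma)\setminus\overline B(q_1,R')$ and nowhere else. By strict convexity of the norm, the crescent shrinks to $p'$ as $R'\uparrow R$. Lemma~\ref{criterion} gives $F[q_1,R,-m]\in\cS^{p'}$. Lemma~\ref{collapse}, applied in $\cS^{p'}$, now proves the claim.

(b) Let $\sigma=\|q_1'-q_1\|$. The function $F[q_1,\sigma,-m][p,R',1]\in\cS$ takes its lowest value on a crescent that shrinks to $q_1'$. Hence $F[p,R,1]\in\cS_{q_1'}$. Lemma~\ref{collapse} restores the pits $q_2,\dots,q_m$ and leaves the function $\one_{B(p,R)}$. The mirror image of that lemma restores the peak $p$.
\end{proof}

From now on $m=d+1$. A \emph{printer} with centre $p$ and size $\ell>0$ is a configuration $(p\mid q_0,q_1,\dots,q_m)$ such that
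\begin{gather*}
\overline B(p,10^{m+2}\ell)\subset\Omega,\qquad\big|\,\|q_k-p\|-10^k\ell\,\big|<\ell\quad(1\le k\le m),\\
p,\,q_0\in K:=B(p,\ell)\cap\operatorname{int}\conv\{q_1,\dots,q_m\}.
\end{gather*}
Printers exist, and the conditions are open. A \emph{copy} of a printer is a printer obtained from it by a translation and a dilation with positive factor, the size being scaled accordingly. Every point of $\Omega$ is the centre of copies of all sufficiently small sizes.

\begin{lemma}\label{travel}
If $\mathsf C'$ is a copy of a printer $\mathsf C$, then $\mathsf C\to\mathsf C'$.
\end{lemma}

\begin{proof}
Write $\mathbf g=(q_1,\dots,q_m)$. The set $K$ is open and convex.

\emph{Step 1: $(x\mid\mathbf g)\to(x'\mid\mathbf g)$ for all $x,x'\in K$.} First let $x'=q_k+\alpha(x-q_k)$ with $\alpha>1$. Then $R=\|x'-q_k\|<(10^k+2)\ell$, while the mutual distances of $q_k,\dots,q_m$ exceed $(9\cdot10^k-2)\ell>2R$. So Lemma~\ref{push}(a) applies to the list $q_k,\dots,q_m$, and (R2) adds $q_1,\dots,q_{k-1}$.

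In homogeneous barycentric coordinates with respect to $\mathbf g$, such a push lowers the $k$-th weight and keeps the others. Let $x,x'$ have barycentric coordinates $\beta_k,\beta_k'$, and put $\theta=\min_k\beta_k/\beta_k'$. Lowering the weights one after another from $\beta_k$ to $\theta\beta_k'$ leads from $x$ to $x'$. If $x$ and $x'$ are close to a given point of $K$, all intermediate points lie in $K$. The general case follows because $K$ is connected.

\emph{Step 2: $(x\mid z,\mathbf g)\to(x'\mid z',\mathbf g)$ for points of $K$ with $x\ne z$ and $x'\ne z'$.} For $z=z'$ this is Step 1 and (R2). Otherwise move the peak to $z-\delta(z'-z)\in K$, with $\delta>0$ small. Push $z$ to $z'$ by Lemma~\ref{push}(b). This is allowed since $R<2\ell$ and the points of $\mathbf g$ are at distance more than $8\ell$ from the peak. Then move the peak to $x'$.

\emph{Step 3: small copies.} Let $(x\mid z_0,\dots,z_m)$ be any configuration in $K$. By Step 2, (R1) and (R2),
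\[
\mathsf C\to(x\mid z_0,\mathbf g)\to(x\mid z_0,z_0,\mathbf g)\to(x\mid z_0,z_1,\mathbf g)\to\dots\to(x\mid z_0,\dots,z_m,\mathbf g).
\]
Deleting $\mathbf g$, we reach in particular every sufficiently small copy with centre $x\in K$.

\emph{Step 4: enlargement and transport.} A printer leads to each larger copy with the same centre. To see this, push the pits outwards in the order $q_m,\dots,q_0$, using Lemma~\ref{push}(b) and (R2). At each push the later entries of the list are already farther from the centre than the new position.

There is $\delta_0>0$, the same for all copies, such that $B(p,\delta_0\ell)\subset K$. By Step 3 and enlargement, a copy with centre $p$ and size $\ell$ leads to every copy with centre in $B(p,\delta_0\ell)$. Join the centres of $\mathsf C$ and $\mathsf C'$ by a path in $\Omega$, and follow it in finitely many steps with copies of one small size.
\end{proof}

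\begin{lemma}\label{print}
If a stable family $\cS$ holds a printer at time $t$, then $\{t\}\times L^\infty(\Omega)\subset\cS$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n\in\Omega$. By Lemma~\ref{travel}, $\cS$ holds a printer with centre $x_1$. Doubling its peak shows that $\cS^{x_1}$ holds the same printer. So $\cS^{x_1}$ holds a printer with centre $x_2$, and so on. In the end $0\in\cS^{x_1,\dots,x_n}$. By the definition of a peak, used for $x_n,\dots,x_1$, the family $\cS$ contains
\[
\sum_iv_i\one_{B(x_i,r_i)}\qquad\text{whenever }v_1\ge\dots\ge v_n\ge0,
\]
provided the balls are disjoint and $3r_i<\dist(x_i,\partial\Omega)$. The points and their order were arbitrary. By Vitali's covering theorem, such sums approximate every bounded nonnegative function in measure. Adding constants completes the proof.
\end{proof}

We still have to obtain exact markers from a state that is prescribed only up to an error. We use wells shaped like simplices, because their deepest interior point remains unique under perturbation. Fix $n_0,\dots,n_d\in\R^d$ with $\gamma(n_j)=1$ whose convex hull contains the origin in its interior. Put
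\[
\Sigma_r=\{x:n_j\cdot x<r\text{ for }j=0,\dots,d\}.
\]

\begin{lemma}\label{simplex}
Let $\delta>0$ be sufficiently small, and let $Z\subset\R^d$ be closed with $\Sigma_{1-\delta}\subset\R^d\setminus Z\subset\Sigma_{1+\delta}$. Then $\dist(\cdot,Z)$ has exactly one maximum point $x$. It satisfies $\|x\|\le C\delta$ and $|\dist(x,Z)-1|\le\delta$.
\end{lemma}

\begin{proof}
There is $c_0>0$ with $\max_jn_j\cdot v\ge c_0\|v\|$ for all $v$. In $\Sigma_r$, the distance to the complement equals $r-\max_jn_j\cdot x$. This proves the two estimates for every maximum point $x$.

Let $z\in Z$ be a nearest point to $x$. Then $\|z-x\|\le1+\delta$, and $n_j\cdot(z-x)\ge1-C\delta$ for some $j$. We say that $z$ is of type $j$. As $\delta\to0$, the vector $z-x$ tends to the unique unit vector $\xi_j$ with $n_j\cdot\xi_j=1$, uniformly in $Z$. The gradient of the norm is continuous near $\xi_j$ and equals $n_j$ there.

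Every type occurs. If $j$ did not, we could choose $v$ with $n_i\cdot v=-1$ for all $i\ne j$. The distance to $Z$ would then increase from $x$ in the direction $v$.

Now let $x'\ne x$ be a second maximum point. Choose $j$ with $n_j\cdot(x'-x)\ge c_0\|x'-x\|$, and a nearest point $z$ to $x$ of type $j$. The mean value theorem gives
\[
\|z-x'\|\le\|z-x\|-(c_0-o(1))\|x'-x\|<\dist(x,Z),
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{seed}
There is a nonempty open set $\cO\subset C(\Ob)$ such that every stable family containing a pair $(t,f)$ with $f\in\cO$ contains $[t,\infty)\times L^\infty(\Omega)$.
\end{theorem}

\begin{proof}
Fix a printer. Denote its pits by $a_1,\dots,a_{d+2}$ and its peak by $a_{d+3}$. Put $v_k=k-d-3$ for $k\le d+2$ and $v_{d+3}=1$. Let
\[
\Sigma_k^\pm=a_k+\Sigma_{(1\pm\delta)kr},
\]
where $r$ and $\delta$ are small. In particular the closures of the $\Sigma_k^+$ are disjoint. Let $\cO$ consist of all $f\in C(\Ob)$ with
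\[
|f-v_k|<\tfrac12\ \text{ on }\overline{\Sigma_k^-}\ \text{ for all }k,\qquad
f>-\tfrac12\ \text{ outside }\bigcup_{k\le d+2}\Sigma_k^+,\qquad
f<\tfrac12\ \text{ outside }\Sigma_{d+3}^+ .
\]
This set is open and nonempty.

Let $(t,f)\in\cS$ with $f\in\cO$. Round $f$ to the nearest integer, rounding halves away from zero. This gives $g\in\cS$, and the sets $N=\{g\ge0\}$ and $\{g\le0\}$ are open. Put $D=\dist(\cdot,N)$. By Lemma~\ref{simplex} and scaling, $D$ has exactly one maximum point $a_k'$ in each $\Sigma_k^+$ with $k\le d+2$. It satisfies $\|a_k'-a_k\|\le C\delta r$ and $|D(a_k')-kr|\le\delta kr$. Moreover $\{D>r/2\}\subset\bigcup_{k\le d+2}\Sigma_k^-$.

So Lemma~\ref{collapse} applies with $\eta=r/2$. It gives the function $g_+$ together with pits $a_1',\dots,a_{d+2}'$. The mirror image of this argument turns $g_+$ into a peak $a_{d+3}'$ close to $a_{d+3}$. The new points still form a printer. By Lemma~\ref{print}, $\{t\}\times L^\infty(\Omega)\subset\cS$.

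Finally fix $f_*\in\cO$, and $s_0>0$ such that $P_sf_*\in\cO$ for $0\le s\le s_0$. We have shown $(t,f_*)\in\cS$, so $(t+s,P_sf_*)\in\cS$. The first part gives $[t,t+s_0]\times L^\infty(\Omega)\subset\cS$, and we iterate.
\end{proof}

\section{Approximate controllability with one and with two controls}\label{sec:main}

We can now return to the state equation \eqref{state}.

\begin{theorem}\label{main}
Let Assumptions~\ref{ass} hold and let $T>0$. There is a set $\cU_T\subset X$ with the following properties.
\begin{itemize}
\item[(i)] $\cU_T$ is open in $X$ for the weak, and hence for the strong, topology of $L^2(\Omega)$. It contains $f/\|f\|_\infty$ for all $f\in\cO$.
\item[(ii)] $\cU_T$ is dense in $X$ for the $L^2$-norm, and $\cU_T\cap H^1(\Omega)$ is dense in $X\cap H^1(\Omega)$ for the $H^1$-norm. The $\{\pm1\}$-valued elements of $\cU_T$ are $L^2$-dense among all $\{\pm1\}$-valued functions.
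\item[(iii)] Let $y_0\in\cU_T$ and $y_\Omega\in L^2(\Omega)$. There are controls $u_\varepsilon\in L^\infty(0,T)$ whose states satisfy
\[
y_\varepsilon(T)\to y_\Omega\quad\text{in }L^2(\Omega)\quad\text{as }\varepsilon\to0
\]
if and only if $\osc y_\Omega\le2$. If in addition $y_\Omega\in C(\Ob)$, the convergence can be made uniform.
\end{itemize}
\end{theorem}

\begin{proof}
Consider finite compositions $\Phi$ of relabelings and maps $P_s$ with $s>0$, in which the map applied first is some $P_s$. The \emph{duration} of $\Phi$ is the sum of the times $s$. The family $\cS[y_0]$ is the closure of the set of pairs formed by the duration of $\Phi$ and $\Phi(y_0)$. Define
\[
\cU_T=\{y_0\in X:\Phi(y_0)\in\cO\text{ for some }\Phi\text{ of duration less than }T\}.
\]

(i) By (P3), each $\Phi$ is continuous from $X$, with its metrizable weak topology, to $C(\Ob)$. So $\cU_T$ is open. By (P2) it contains every element of $X$ that is an increasing affine image of an element of $\cO$.

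(ii) Consider finite unions $E=\bigcup_iB(x_i,r)$ of balls of equal radius with $B(x_i,4r)\subset\Omega$. Their indicator functions are weakly dense among the functions with values in $[0,1]$. By (i) we can fix such a set with $\one_E\in\cU_{T/2}$.

Let $y_0\in X$ and $0<\delta<1$. Let $\zeta$ be a sum of identical radially decreasing Lipschitz cutoff functions, with value $1$ at the $x_i$ and tiny disjoint supports. Since $d\ge2$, it can be chosen arbitrarily small in $H^1(\Omega)$. Put
\[
\tilde y=\max\big((1-\delta)y_0,\,2\zeta-1\big)\in X .
\]
This function is as close to $y_0$ as we wish in $L^2$, and also in $H^1$ if $y_0\in H^1(\Omega)$. The set $\{\tilde y>1-\delta\}$ is a union of balls of one small radius around the $x_i$. Lemma~\ref{inflate} with $W=1$ and a relabeling give $(0,\one_E)\in\cS[\tilde y]$. So there are $\Phi_n$ with durations tending to zero and $\Phi_n(\tilde y)\to\one_E$ in measure. After truncation, $\Phi_n(\tilde y)\in\cU_{T/2}$ for large $n$. Hence $\tilde y\in\cU_T$.

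If $|y_0|=1$ a.e., choose $\{\pm1\}$-valued functions $f_n\rightharpoonup\tilde y$. They lie in $\cU_T$ for large $n$, and
\[
\|f_n-y_0\|_{L^1}=\int_\Omega(1-f_ny_0)\longrightarrow\|\tilde y-y_0\|_{L^1}.
\]
This proves the last density statement.

(iii) Every state lies between the spatially constant solutions $z_\pm$ with the same control and $z_\pm(0)=\pm1$. Their difference $e=z_+-z_-$ satisfies $\varepsilon^2\dot e\le e-e^3/4$ and $e(0)=2$. Thus $\osc y(T)\le2$, and the condition is necessary.

For the converse, by a diagonal argument it suffices to prove uniform convergence when $y_\Omega\in C(\Ob)$ and $\osc y_\Omega<2$. Write $y_\Omega=\beta+g/\sqrt{1+g^2}$ with $g\in C(\Ob)$. By Theorem~\ref{seed}, $\cS[y_0]$ contains $[t,\infty)\times L^\infty(\Omega)$ for some $t<T$. Theorem~\ref{reduction} gives $(T-s,g)\in\cR$ for all small $s>0$. By Lemma~\ref{basic}(iii) we can approximate $\beta+P_sg/\sqrt{1+(P_sg)^2}$ at time $T$. Let $s\to0$.
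\end{proof}

In Ginzburg--Landau theory the linear coefficient of the reaction represents the temperature, and the source represents an external field. If both are controlled, uniformly in space, no limit in the equation is needed.

\begin{theorem}\label{two}
Let Assumptions~\ref{ass} hold and let $T>0$. There is an open dense set $\mathcal V_T\subset L^2(\Omega)$, with $\mathcal V_T\cap H^1(\Omega)$ dense in $H^1(\Omega)$, such that for each $y_0\in\mathcal V_T$ the final states $y(T)$ of
\begin{equation}\label{twoeq}
\partial_ty-\Delta_Ay+y^3=\theta(t)y+u(t),\qquad y(0)=y_0,\qquad\theta,u\in L^\infty(0,T),
\end{equation}
form a dense subset of $C(\Ob)$.
\end{theorem}

\begin{proof}
For bounded states we may allow instantaneous multiplication by a positive constant. This follows as in the proof of Lemma~\ref{basic}, using the equation for $y\exp(-\int_0^t\theta)$. If $y_\varepsilon$ solves \eqref{state}, then $y_\varepsilon/\varepsilon$ solves the equation in \eqref{twoeq} with $\theta=\varepsilon^{-2}$ and source $u_\varepsilon/\varepsilon$. Multiply by suitable constants at the beginning and at the end, and use Theorem~\ref{main}. It follows that from each element of
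\[
\mathcal W=\bigcup_{\alpha>0}\alpha\,\cU_{T/2}
\]
a dense subset of $C(\Ob)$ is reached in time $T/2$. Note that $\cO\subset\mathcal W$.

Let $\mathcal V_T$ be the set of $y_0\in L^2(\Omega)$ that some pair of controls steers into $\cO$ at time $T/2$. These data have the asserted property. The set $\mathcal V_T$ contains $\mathcal W$, so both density statements follow from Theorem~\ref{main}(ii). For fixed controls, $y(T/2)$ depends continuously on $y_0$ in $L^2$. Because of the cubic term, comparison with spatially constant solutions bounds $|y|$ on $[T/4,T/2]\times\Omega$ independently of $y_0$. By (P2), the dependence is therefore continuous into $C(\Ob)$. Hence $\mathcal V_T$ is open.
\end{proof}

\begin{remark}
Restrict the optimization problem of \cite{BM} to uniform controls, and let
\[
j(\varepsilon,\lambda)=\inf_{u\in L^\infty(0,T)}\Big(\frac12\|y(T)-y_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2((0,T)\times\Omega)}^2\Big)
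\]
subject to \eqref{state}. For $y_0\in\cU_T$ and any $y_\Omega\in L^2(\Omega)$, Theorem~\ref{main} and the bound $\osc y(T)\le2$ give
\[
\lim_{\varepsilon\to0}\lim_{\lambda\to0}j(\varepsilon,\lambda)=\frac12\min\big\{\|z-y_\Omega\|_{L^2}^2:\osc z\le2\big\}.
\]
For $y_0\in X\cap H^1(\Omega)$ and fixed $\varepsilon$, the implicit Euler states converge in $L^2(\Omega)$, uniformly in time, whenever the discrete controls converge weakly in $L^2$ \cite{BM}. So the interval averages of $u_\varepsilon$ also steer the discrete state close to the target once the step size is small.
\end{remark}

\begin{remark}
We close with the limits of Theorem~\ref{main}.
\begin{enumerate}
\item The theorem is false for $d=1$. There $A$ is quadratic, and $\partial_xy$ solves a linear homogeneous equation with Dirichlet conditions. Its number of sign changes does not increase \cite{Ma}. A smooth initial state with finitely many intervals of monotonicity therefore cannot approach a target with more such intervals. These initial states are dense in $X$.
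\item The limit $\varepsilon\to0$ is needed. Let $y_0\in X\cap H^1(\Omega)$. Testing \eqref{state} with $-\Delta_Ay$ removes $u$, and $\psi''\ge-1$ gives
\[
\int_\Omega A(\nabla y(T))\le e^{2T/\varepsilon^2}\int_\Omega A(\nabla y_0).
\]
For fixed $\varepsilon$ the reachable states thus cannot approximate all of $X$.
\item Some initial states must be excluded, since constant states remain constant. Nor can the density in (ii) be improved to density in $C^1(\Ob)$ in general. For the Laplacian on a box, the open condition $\partial_1y_0>0$ implies $\partial_1y\ge0$ for every control.
\item The proof consists of nested limits. It gives no rate in $\varepsilon$ and no bound on the controls. It makes no assertion about curvature flow with bounded forcing, or about potentials other than the quartic one.
\end{enumerate}
\end{remark}

\end{document}
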